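\documentclass[preprint,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\mt}{\widetilde m}
\newcommand{\rr}{\widehat r}

\begin{document}

\title{Threshold energy of stable algorithms for random $k$-XORSAT at large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the lowest energy that a stable algorithm can reach on random $k$-XORSAT, to leading order for large $k$ and uniformly in the clause density $\alpha$. Here stable means that reversing a random coupling changes $o(\sqrt N)$ of the $N$ spins in root mean square. The dependence on the hypergraph is unrestricted. For $c=k\alpha/\log k\ge1$, the best excess of satisfied over violated clauses is $(1+o_k(1))\sqrt{2c-1}/c$ per clause. A single annealing sweep attains it.

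We compare this threshold with the Gardner energy of the frozen one-step replica-symmetry-breaking (1RSB) solutions. The two agree for large $k$ when $c>1$ is fixed. At fixed $\alpha$ they differ, and there is a band of energies at which these solutions are unstable and which no stable algorithm reaches.
\end{abstract}

\maketitle

\section{Introduction}

The cavity method offers two candidates for the energy at which a local search gets stuck. One is the dynamical energy $e_{\rm d}$, where the 1RSB metastable states are most numerous. The other is the Gardner energy $e_{\rm G}<e_{\rm d}$, above which these states are unstable against splitting \cite{MR}. Montanari, Parisi and Ricci-Tersenghi \cite{MPR} computed $e_{\rm G}$ for random $k$-XORSAT and $k$-SAT, and suggested that the instability could have a large effect on algorithms such as simulated annealing. This raises the question of how low a local algorithm can actually go.

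Rigorous limits on local algorithms usually come from overlap gaps \cite{GS,RV,CGPR}. Huang and Sellke \cite{HS} obtained a sharp limit for Lipschitz algorithms on fully connected models. For even predicates it was transferred to diluted models in the limit $\alpha\to\infty$ at fixed $k$ \cite{JMSS}, with a matching algorithm under a technical condition \cite{CHM}.

Less is known at finite density. The solutions of $k$-XORSAT cluster at $\alpha_{\rm d}\sim(\log k)/k$ \cite{MRZ,IKKM}, and certain sequential local algorithms fail to find exact solutions beyond this point \cite{Yung}. One-round algorithms were analyzed in Ref.~\cite{MH}, and a heuristic estimate for local search appears in Ref.~\cite{DQI}. For the regular ensemble with even $k$ and $\alpha>1$, and with a different notion of stability, Ref.~\cite{AGL} finds an obstruction whose explicit term exceeds the value obtained below by a factor $(\log2)^{-1/2}$. For $k$-SAT, the bound of Ref.~\cite{BH} also leaves a constant factor.

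In this paper we find the threshold of $k$-XORSAT for large $k$, at every density. We measure the quality of a configuration by its \emph{advantage} $y$, the fraction of satisfied clauses minus the fraction of violated ones. The energy per spin is $e=\alpha(1-y)$. For $k\alpha\ge\log k$, the best advantage of a stable algorithm is asymptotic to the solution $y_*$ of
\begin{equation}
k\alpha\Big(1-\sqrt{1-y_*^2}\Big)=\log k .\label{Line}
\end{equation}
Stability, cf.\ Eq.~(\ref{Stable}), restricts only the response to the signs of the clauses. The algorithm may spend unlimited time on the hypergraph.

We also evaluate the stability criterion of Ref.~\cite{MPR} on the 1RSB solutions in which almost all cavity fields are non-zero. It gives Eq.~(\ref{Line}) with $\log k$ replaced by $\log k+\frac12\log(k\alpha)$. When $\alpha/\alpha_{\rm d}>1$ is fixed, the Gardner energy is therefore asymptotically the algorithmic threshold. When $\alpha$ is fixed, the Gardner advantage is larger by a factor $\sqrt{3/2}$, and stable algorithms stop before reaching it.

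The main point of the proof is that a stable algorithm which beats $y_*$ can be improved. We average its output over the last few couplings, and then round to $\pm1$ the spins which are almost decided. Averaging costs almost nothing. Rounding undoes rare flips, and beyond $y_*$ rare flips are harmful on average, however they were selected. An almost optimal algorithm therefore cannot beat $y_*$.

Our counting inequality is of the type known for local processes on trees \cite{BS}. Its use with many conditionally independent copies follows Refs.~\cite{RV,HS}. The matching algorithm flips only rare, favorable spins, in the spirit of Ref.~\cite{CO}. At large $\alpha$, Eq.~(\ref{Line}) corresponds to the predicted large-$k$ dynamical temperature of the fully connected model \cite{FLPR}, below which shattering was proved in Ref.~\cite{EA}.

Section~\ref{General} states the main theorem and sets up two entropy inequalities. In Sec.~\ref{Bound} we prove the bound for stable algorithms, and in Sec.~\ref{Anneal} we show that it is attained. Section~\ref{Gardner} contains the comparison with the Gardner energy. The required expansion of the 1RSB equations is proved in App.~\ref{Expansion}.

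\section{The general approach}
\label{General}

\subsection{Model and main result}

There are $N$ spins and $M=\lfloor\alpha N\rfloor$ clauses. Clause $a$ consists of a list $\partial a$ of $k$ independent uniform sites and an independent uniform sign $J_a$. The lists form the hypergraph $G$. We set
\begin{equation}
H(\sigma)=\sum_{a=1}^M\Big(1-J_a\prod_{j\in\partial a}\sigma_j\Big),\qquad y(\sigma)=1-\frac{H(\sigma)}M .
\end{equation}
The limit $N\to\infty$ is always taken first. We write $L=\log k$, $d=k\alpha$, $c=d/L$, and
\begin{equation}
y_*=\frac{\sqrt{2c-1}}{c}\quad(c\ge1),\qquad y_*=1\quad(c\le1).
\end{equation}
For $c\ge1$ this solves Eq.~(\ref{Line}), and $1/c\le c^{-1/2}\le y_*\le\sqrt{2/c}$.

An algorithm is a sequence of maps $\sigma(G,J,\omega)\in\{\pm1\}^N$, where $\omega$ is an independent random seed. Let $J^{(a)}$ be $J$ with the sign $J_a$ reversed. We call the algorithm \emph{stable} if, in Hamming distance,
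\begin{equation}
\sum_{a=1}^M\E\,{\rm dist}\big(\sigma(G,J,\omega),\sigma(G,J^{(a)},\omega)\big)^2=o(N^2).\label{Stable}
\end{equation}
The sum is $O(N)$ whenever each spin depends only on the couplings within a bounded distance. This covers any bounded number of parallel rounds of annealing, belief propagation or survey propagation. The update rules may even be chosen site by site after an arbitrary computation on $G$.

\begin{theorem}\label{Main}
For every $\delta\in(0,1)$ there is $k_0$ such that the following holds for all $k\ge k_0$ and all $\alpha>0$.

(a) Every stable algorithm satisfies $\P\{y(\sigma)>(1+\delta)y_*\}\to0$ as $N\to\infty$.

(b) There is a stable algorithm with $\P\{y(\sigma)\ge(1-\delta)y_*\}\to1$. It updates each spin once, using only the current values of its clauses, in a number of parallel rounds that depends only on $\delta$.
\end{theorem}

\subsection{A counting inequality}

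We denote Shannon entropy by $\Ent$. The following first moment bound is the main property of $G$ that we use.

\begin{lemma}\label{Count}
Fix $k$, $\alpha$, a finite alphabet $\A$, and integers $n\ge0$, $B\ge1$. Give each clause an independent uniform vector $\iota_a\in\{\pm1\}^n$. For large $N$, with probability at least $1-\ex^{-\sqrt N}$,
\begin{equation}
\sum_a\Big[T_a(\xi_{\partial a},\iota_a)-\log\E_\nu\ex^{T_a}\Big]\le N\Ent(\nu)+M\log|\T|+N^{2/3}\label{CountEq}
\end{equation}
for every family $\T$ of at most $B$ functions $\A^k\times\{\pm1\}^n\to[-B,B]$, every choice of $T_a\in\T$, and every labelling $\xi\in\A^N$. Here $\nu$ is the empirical law of $\xi$, and $\E_\nu$ averages over $k$ independent labels of law $\nu$ and a uniform $\iota$. The term $M\log|\T|$ can be dropped if $T_a$ changes at most twice as $a$ runs from $1$ to $M$.
\end{lemma}

\begin{proof}
For fixed $\xi$ and $(T_a)$, the exponential of the left side has mean one. There are polynomially many laws $\nu$, each with at most $\ex^{N\Ent(\nu)}$ labellings. Rounding the functions to multiples of $1/N$ changes the left side by $O(1)$ and leaves polynomially many families. Each family gives $|\T|^M$ choices of $(T_a)$, or polynomially many in the second case. Markov's inequality and a union bound conclude.
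\end{proof}

By Markov's inequality and a diagonal argument over $(\A,n,B)$, there are sets of \emph{good} hypergraphs, of probability tending to one, with three properties. Along any sequence of good hypergraphs, each instance of Lemma~\ref{Count} holds with probability tending to one over $\iota$. The mean square degree is bounded. Finally, only $o(N)$ clauses contain a repeated site. These clauses contribute $o(N)$ to all sums below, and we ignore them.

Until the end of Sec.~\ref{Bound} we fix a sequence of good hypergraphs, and $\E$ does not average over $G$. We write
\[
\av{f_j}=\frac1N\sum_j\E f_j,\qquad \av{f_a}=\frac1M\sum_a\E f_a .
\]
Relations between such averages are meant in the limit $N\to\infty$, along a subsequence on which the quantities involved converge.

\subsection{Revealing the couplings}

A \emph{field} is a sequence of maps $J\mapsto P=(P_1,\dots,P_N)$, with all $P_j$ in a fixed bounded subset of a Euclidean space, such that
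\begin{equation}
\sum_a\E\Big(\sum_j|P_j(J)-P_j(J^{(a)})|\Big)^2=o(N^2).\label{Field}
\end{equation}
Let $\F_t$ be generated by $J_1,\dots,J_t$, and put $P^t=\E[P|\F_t]$. Times may depend on $N$. We shall use three consequences of Eq.~(\ref{Field}).
\begin{itemize}
\item $P^t$ is a field, by Jensen's inequality. So is a fixed Lipschitz function of several fields, applied site by site.
\item The variance of $N^{-1}\sum_jP_j$ tends to zero, by the Efron--Stein inequality.
\item $P^t$ is \emph{continuous in time}: $\max_t\av{|P_j^t-P_j^{t-1}|}\to0$.
\end{itemize}

Let $\zeta$ be a field with values in $[0,1]$, and put $s=k\av{\zeta_j}$. Mark each site $j$ independently with probability $\zeta_j$. The fraction of marked sites tends to $s/k$, whose binary entropy is at most $(s/k)\log(\ex k/s)\le(sL+1)/k$. For functions $T_a\in\T$ of the marks in $\partial a$, possibly chosen at random, Lemma~\ref{Count} gives
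\begin{equation}
\av{T_a}\le\frac{sL+1}{d}+\av{\log\E_0\ex^{T_a}}+\log|\T| .\label{Marks}
\end{equation}
Here $\E_0$ refers to $k$ independent marks of probability $s/k$. The last term is absent if $T_a$ changes at most twice. Taking for $T_a$ the indicator that $a$ has no mark, multiplied by $\tau>0$, we get
\begin{equation}
\av{\prod_{j\in\partial a}(1-\zeta_j)}\le\frac{sL+1}{d\tau}+\frac{\ex^{\tau-s}}{\tau}.\label{Empty}
\end{equation}
For $s\ge2$ and $k\ge3$, the choice $\tau=s/2$ makes the right side at most $3/c+\ex^{-s/2}$.

We also need a conditional inequality, which charges only for the entropy that remains at time $t$. When each $P_j$ is a probability law on $\A$, we write $\<\cdot\>_P$ for the average over independent labels $\xi_j\sim P_j$.

\begin{lemma}\label{Cond}
Let $P$ be a field of probability laws on a finite set $\A$. Let $\varphi_a:\A^k\times\{\pm1\}\to\mathbb R$ be $\F_t$-measurable functions, bounded uniformly in $N$ and evaluated at $(\xi_{\partial a},J_a)$. Then
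\begin{equation}
\av{\<\varphi_a\>_P}\le\frac1\alpha\,\av{\Ent(P_j^t)}+\av{\<\ex^{\varphi_a}-1\>_{P^t}} .\label{CondEq}
\end{equation}
\end{lemma}

\begin{proof}
By uniform approximation, we may assume that all $\varphi_a$ belong to a fixed finite set. Take $n$ replicas of the couplings, with $J^r_a=J_a$ for $a\le t$ and $J_a^r=\iota_a^r$ for $a>t$. Draw $\xi_j^r\sim P_j(J^r)$ independently. Give site $j$ the label $(\xi_j^1,\dots,\xi_j^n)$, and let $\widehat P_j$ be the empirical law of these $n$ symbols. Given $\F_t$, the symbols at $j$ are independent with law $P_j^t$. Hence $\E|\widehat P_j-P_j^t|=O(n^{-1/2})$.

By Eq.~(\ref{Field}) and the Efron--Stein inequality, the empirical law of the $N$ labels converges in probability to $\nu=\av{(P_j^t)^{\otimes n}}$. This law is exchangeable. Conditioning on $\widehat P$ and using concavity of the entropy, we get
\[
\Ent(\nu)\le|\A|\log(n+1)+n\,\av{\Ent(P^t_j)} .
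\]

For $a\le t$ let $Z_a=\<\ex^{\varphi_a}\>_{\widehat P}$. For $a>t$ let $Z_a$ be the same expression averaged over the two values of the sign. Define
\[
T_a=\sum_{r=1}^n\varphi_a(\xi^r_{\partial a},J_a^r)-n\log Z_a .
\]
Under $\nu$, a label is uniform among the sequences with its empirical law $\widehat P$. This set of sequences has $\widehat P^{\otimes n}$-probability at least $(n+1)^{-|\A|}$. Therefore $\E_\nu\ex^{T_a}\le(n+1)^{k|\A|}$.

The function $T_a$ is determined by $\varphi_a$, by $J_a$ and by whether $a\le t$. It thus belongs to a family whose size does not depend on $n$. Apply Lemma~\ref{Count}, take expectations, divide by $nM$ and let $N\to\infty$:
\[
\av{\<\varphi_a\>_P}\le\frac1\alpha\,\av{\Ent(P_j^t)}+\av{\log Z_a}+O\Big(\frac{\log n}n\Big).
\]
Now use $\log Z_a\le Z_a-1$ and let $n\to\infty$. For $a>t$ the average over the sign is the expectation over $J_a$, which is independent of $\F_t$.
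\end{proof}

\section{The bound for stable algorithms}
\label{Bound}

Suppose that Theorem~\ref{Main}(a) fails, with $3\delta$ in place of $\delta$, along a sequence of pairs $(k,\alpha)$ with $k\to\infty$. Since $y\le1$, we have $y_*\le1/(1+3\delta)$. We may therefore assume that
\[
c\to c_\infty\in(1,\infty].
\]
From now on, ``large $k$'' and $o(1)$ refer to this sequence. All estimates are uniform over fields.

A \emph{configuration} is a field $x$ with values in $[-1,1]$. We define its advantage, its relative excess and its \emph{softness} by
\[
Y(x)=\av{J_a\prod_{j\in\partial a}x_j},\qquad u(x)=\Big(\frac{Y(x)}{y_*}-1\Big)_+,\qquad s(x)=k\,\av{1-|x_j|} .
\]
Notice that $Y(x)=0$ if $x$ is $\F_0$-measurable.

For each $k$ we can fix a good hypergraph and a seed, along a subsequence of $N$, such that the output $\sigma$ is a field and $\P_J\{y(\sigma)>(1+3\delta)y_*\}$ stays bounded away from zero. This follows from Eq.~(\ref{Stable}) and Markov's inequality. Moreover $y(\sigma)$ concentrates. Indeed, only $O(N/D)$ clauses contain a site of degree larger than $D$, and the total value of the others has variance $o(N^2)$ by Efron--Stein. Thus $u(\sigma)\ge3\delta$. We shall prove that $u(\sigma)\le2\delta$.

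\subsection{Soft configurations}

We first show that a configuration with many undecided spins per clause cannot beat the threshold.

\begin{lemma}\label{Soft}
There is an absolute constant $C$ such that, for large $k$ and $s=s(x)\ge2$,
\begin{equation}
|Y(x)|\le\frac4c+\frac{C\ex^{-s/5}}{\sqrt c}.\label{SoftEq}
\end{equation}
Moreover there is $S=S(\delta,c_\infty)$ such that, for large $k$, $s(x)\ge S$ implies $u(x)\le\delta$.
\end{lemma}

\begin{proof}
Put $s_i=2^is$ and $x^{[0]}=x$. For $i\ge1$ let $t_i$ be the smallest $t$ with $s(x^t)\le s_i$, and put $x^{[i]}=x^{t_i}$. By continuity in time, $s(x^{[i]})=s_i$ unless $t_i=0$. Stop at the first $i$ with $t_i=0$ or $\ex^{s_i/2}>c$. At that index $|Y(x^{[i]})|\le4/c$, either trivially or by Eq.~(\ref{Empty}) with $\zeta_j=1-|x^{[i]}_j|$.

For an earlier $i$, let $\xi_j={\rm sgn}\,x_j^{[i]}$ with probability $|x_j^{[i]}|$, and $\xi_j=0$ otherwise. Given $\F_{t_{i+1}}$, this label differs from ${\rm sgn}\,x_j^{[i+1]}$ with probability at most $w_j=1-|x_j^{[i+1]}|$. Its entropy is at most $w_j\log(2\ex/w_j)$, whose average is at most $3s_iL/k$ by concavity.

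Apply Lemma~\ref{Cond} at time $t_{i+1}$ to $\varphi_a=\pm\tau J_a\prod\xi_j$, with $\tau=\ex^{s_i/4}/\sqrt c\le1$. We have $\ex^{\varphi_a}-1\le\varphi_a+\tau^2\prod\xi_j^2$. The last product is controlled by Eq.~(\ref{Empty}) with $\zeta_j=\P(\xi_j=0|\F_{t_{i+1}})$, for which $k\av{\zeta_j}=s_i$. Hence
\[
|Y(x^{[i]})-Y(x^{[i+1]})|\le\frac{3s_i}{c\tau}+\tau\Big(\frac3c+\ex^{-s_i/2}\Big)\le\frac{(3s_i+4)\,\ex^{-s_i/4}}{\sqrt c}.
\]
Summing over $i$ proves Eq.~(\ref{SoftEq}), which implies the second claim if $c_\infty=\infty$.

If $c_\infty<\infty$, use Eq.~(\ref{Empty}) with $\zeta_j=1-|x_j|$ and $\tau=s/(1+\delta/2)$. It gives $Y(x)\le(1+\delta/2+o(1))/c+\ex^{-\delta s/3}$. The claim follows because $y_*\ge1/c$ and $c$ is bounded.
\end{proof}

\subsection{Averaging}

Fix $\theta\le1/2$ with $1/\theta$ an integer. For a configuration $m$ define
\begin{equation}
b_j=\min(1-|m_j|,\theta),\qquad\beta(m)=k\,\av{b_j}.\label{Beta}
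\end{equation}
Let $x$ be an $\F_{t'}$-measurable configuration, let $t\le t'$ and put $m=x^t$. We measure the step from $x$ to $m$ by
\begin{equation}
\Delta=k\,\av{(x_j-m_j)^2}+\beta(m)+\frac{t'-t}M .\label{Delta}
\end{equation}
The loss of advantage in a short step is negligible compared with its length.

\begin{lemma}\label{Step}
For every $\epsilon>0$ there is $\eta_0>0$ with the following property. If $0<\eta\le\eta_0$ and $k$ is large, depending on $\eta$ and $\theta$, then $\Delta\le\eta$ implies $u(x)\le u(m)+\epsilon\eta$.
\end{lemma}

\begin{proof}
Put $w_j=1-|m_j|$. Let $p_j=1$ for $w_j\le\theta$ and $p_j=0$ for $w_j\ge2\theta$, with linear interpolation in between. We obtain $\xi_j$ by rounding $x_j$ at random, without bias. With probability $p_j$ we round to $\pm1$, and otherwise to one of the two nearest multiples of $\theta$. The laws $P_j$ of the $\xi_j$ form a field.

Given $\F_t$, the label $\xi_j$ has mean $m_j$ and variance
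\[
v_j\le2p_jw_j+\theta^2{\bf 1}\{w_j>\theta\}+\E[(x_j-m_j)^2|\F_t].
\]
Since $p_jw_j\le b_j$, we get $k\av{v_j}\le3\eta$. A site with $w_j\le\theta$ has a binary label with minority probability $b_j/2$. The other sites have density at most $\eta/(k\theta)$. Therefore, for large $k$,
\[
k\,\av{\Ent(P_j^t)}\le\frac{\eta L}2+1+\frac\eta\theta\log\frac3\theta\le\eta L .
\]

With sums and products running over $\partial a$, define
\[
D_a=\prod_j\xi_j-\prod_jm_j,\qquad\Lambda_a=\sum_j(\xi_j-m_j)\prod_{l\ne j}m_l .
\]
Let $R_a=J_a(D_a-\Lambda_a)$ for $a\le t$, $R_a=J_aD_a$ for $t<a\le t'$, and $R_a=0$ for $a>t'$. For $a\le t$ the term $J_a\Lambda_a$ has mean zero given $\F_t$. Clauses with $a>t'$ contribute neither to $Y(x)$ nor to $Y(m)$. Thus $\av{\<R_a\>_P}=Y(x)-Y(m)$, while $\<R_a\>_{P^t}=0$. Lemma~\ref{Cond} with $\varphi_a=\tau R_a/\sqrt c$ gives, for any constant $\tau>0$,
\begin{equation}
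\sqrt c\,\big[Y(x)-Y(m)\big]\le\frac\eta\tau+\tau\,\av{\<R_a^2\,\ex^{\tau|R_a|}\>_{P^t}} .\label{StepEq}
\end{equation}

To bound the last term, mark site $j$ with probability $v_j$. Expand $\prod(m_j^2+v_j)$ and use $m_j^2\le1-v_j$. For $a\le t$, this shows that $\<R_a^2\>_{P^t}$ is at most the probability that $a$ has two or more marks. For $t<a\le t'$, it is at most the probability of one or more marks. Apply Eq.~(\ref{Marks}) to the indicators of these events, multiplied by $\log(1/\eta)$. Since $d\ge L$, for large $k$ we get
\[
\av{\<R_a^2\>_{P^t}}\le\frac{4\eta+\eta^{-1}(9\eta^2/2+3\eta^2)}{\log(1/\eta)}\le\frac{12\eta}{\log(1/\eta)} .
\]

Next, $|D_a|\le2$ implies
\[
R_a^2\,\ex^{2\tau|R_a|}\le C_\tau\big[D_a^2+\cosh((2\tau+1)\Lambda_a)-1\big].
\]
Under $P^t$, the variable $\Lambda_a$ is a sum of independent centered terms bounded by $2$, and $\<\Lambda_a^2\>\le\<D_a^2\>\le\min(1,\sum_{j\in\partial a}v_j)$. The mean of the hyperbolic cosine is thus at most $\exp(C'_\tau\<\Lambda_a^2\>)$. It follows that $\av{\<R_a^2\ex^{2\tau|R_a|}\>_{P^t}}\le C_\tau''\eta$.

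By Cauchy--Schwarz, the right side of Eq.~(\ref{StepEq}) is at most $\eta/\tau+C_\tau'''\eta/\sqrt{\log(1/\eta)}$. Take $\tau=2/\epsilon$, then $\eta_0$ small, and recall that $c^{-1/2}\le y_*$.
\end{proof}

\subsection{Rounding}

With $b_j$ as in Eq.~(\ref{Beta}), put
\begin{equation}
\mt_j=\frac{m_j}{1-b_j}.
\end{equation}
This is again a configuration. It equals $\pm1$ wherever $|m_j|\ge1-\theta$, and it satisfies $|\mt_j|\ge|m_j|$ and $|\mt_j-m_j|\le b_j$. The next lemma says that rounding amplifies any excess over $y_*$. This is the step that fixes the value of the threshold.

\begin{lemma}\label{Round}
There is $\eta_1=\eta_1(c_\infty)\in(0,1]$ with the following property. Given $S$ and $\epsilon'>0$, let $\theta$ be small enough and then $k$ large. If $s(m)\le S$ and $\beta=\beta(m)\le\eta_1$, then
\[
u(m)\le\ex^{-\beta}u(\mt)+\beta^2+\epsilon' .
\]
\end{lemma}

\begin{proof}
Given $J$, draw independent spins $z_j=\pm1$ of mean $\mt_j$ and independent marks $F_j\in\{0,1\}$ of mean $b_j/\theta$. Put
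\[
\chi_a=J_a\prod_{j\in\partial a}z_j,\qquad W_a=\prod_{j\in\partial a}(1-\theta F_j)-\kappa,\qquad\kappa=(1-\beta/k)^k .
\]
Then $\av{\chi_a}=Y(\mt)$, $\E_0W_a=0$, and
\begin{equation}
\Gamma\equiv\av{\chi_aW_a}=Y(m)-\kappa Y(\mt).\label{Gamma}
\end{equation}
Notice that $1-\beta\le\kappa\le\ex^{-\beta}\le1-\beta+\beta^2$.

\emph{The case $c_\infty<\infty$.} Define $\mu$ by $\tanh\mu=y_*$. It has a finite positive limit. Equation~(\ref{Line}) reads $1/\cosh\mu=1-1/c$, so that
\begin{equation}
\frac1c+\cosh\mu-1=y_*\sinh\mu .\label{Mu}
\end{equation}
Let $T_a=(\mu/\theta)\chi_aW_a$. This is one of two functions of the marks, according to the sign $\chi_a$.

Under $\E_0$, reveal the $k$ marks one at a time. The martingale increments of $T_a$ have the form $-\mu\chi_a\upsilon_l(F_l-p)$, where $p=\beta/(k\theta)$ and $\upsilon_l\in[0,1]$ depends on the earlier marks. With $\psi(x)=\ex^x-1-x$, each increment has conditional exponential moment at most $\exp[p\,\psi(-\mu\chi_a)]$. Hence
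\[
\log\E_0\ex^{T_a}\le\frac\beta\theta\big[\cosh\mu-1-\chi_a(\sinh\mu-\mu)\big].
\]
We insert this in Eq.~(\ref{Marks}), with $s=\beta/\theta$ and $|\T|=2$. Using Eq.~(\ref{Mu}) and writing $A=\sinh\mu/\mu\ge1$, we get
\[
\Gamma\le\beta y_*-\beta(A-1)\big(Y(\mt)-y_*\big)+\frac{2\theta}\mu .
\]
By Eq.~(\ref{Gamma}),
\[
Y(m)-y_*\le\big[\kappa-\beta(A-1)\big]\big(Y(\mt)-y_*\big)+\beta^2y_*+\frac{2\theta}\mu .
\]
Choose $\eta_1$ so that $\eta_1A\le1$ for large $k$. The bracket then lies in $[0,\ex^{-\beta}]$, and the claim follows for small $\theta$.

\emph{The case $c_\infty=\infty$.} The cost $\log2$ of the signs $\chi_a$ is now too large, and we use Lemma~\ref{Cond} instead. Take $\eta_1=1$, $\mu=\sqrt{2/c}=(1+o(1))y_*$, and a constant $S'\ge S+3$. Let $t$ be the smallest time with $s(m^t)\le S'$. Either $t=0$, or $s(m^t)=S'$ and $s(\mt^t)\ge S'-1$. By Eq.~(\ref{SoftEq}), we can fix $S'$, independently of $\theta$, so that for large $k$
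\begin{equation}
|Y(m^t)|+|Y(\mt^t)|\le\epsilon'y_*/4 .\label{Past}
\end{equation}

Let $P_j$ be the law of $(z_j,F_j)$. Bounding the entropies of the two components separately gives
\[
k\,\av{\Ent(P_j^t)}\le(\beta/\theta+S'+1)L+2 .
\]
Take $\varphi_a=(\mu/\theta)\chi_aW_a$. Since $|\varphi_a|\le\mu/\theta\to0$, we have $\ex^{\varphi_a}-1\le\varphi_a+(1+o(1))\varphi_a^2/2$. The linear term is
\[
\av{\<\chi_aW_a\>_{P^t}}=Y(m^t)-\kappa Y(\mt^t).
\]

The quadratic term involves only the marks. The function $W_a$ is $\theta$-Lipschitz in their number, whose variance under $\E_0$ is at most $\beta/\theta$. Thus $\E_0W_a^2\le\theta\beta$. Equation~(\ref{Marks}), with $\zeta_j=b_j^t/\theta$ and $T_a=W_a^2/\sqrt c$, gives $\av{\<W_a^2\>_{P^t}}\le\theta\beta+o(1)$.

Lemma~\ref{Cond} and Eq.~(\ref{Past}) now yield
\[
\Gamma\le\frac{\beta+\theta(S'+1)}{c\mu}+\frac{\mu\beta}2+\frac{\epsilon'y_*}4+o(y_*).
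\]
Since $1/(c\mu)=\mu/2$, this is at most $(\beta+\epsilon')y_*$ for small $\theta$ and large $k$. Equation~(\ref{Gamma}) then gives $Y(m)-y_*\le\kappa(Y(\mt)-y_*)+(\beta^2+\epsilon')y_*$.
\end{proof}

\subsection{Iteration}

We can now finish the proof of Theorem~\ref{Main}(a). The constants are chosen in the following order. Take $S$ from Lemma~\ref{Soft}, then $\epsilon=\delta/(6S+15)$, then $\eta=\min(\epsilon,\eta_0,\eta_1)$. Take $\theta$ from Lemma~\ref{Round} with $\epsilon'=\epsilon\eta$. Finally fix a large $k$.

Let $u_*$ be the supremum of $u(x)$ over all subsequences of $N$ and all configurations with $\beta(x)\le\eta$ for every $N$. It is finite because $Y\le1$. Also $u(\sigma)\le u_*$, because $\beta(\sigma)=0$.

Consider such a configuration $x$. If $s(x)\ge S$, then $u(x)\le\delta$. Otherwise start from $x^{[0]}=x$ and $t_0=M$. Given $x^{[i-1]}$, let $t_i$ be the smallest $t\le t_{i-1}$ for which $m=\E[x^{[i-1]}|\F_t]$ satisfies $\Delta\le\eta$ and $s(m)\le S$. Call this configuration $m^{[i]}$, put $\beta_i=\beta(m^{[i]})$, and let $x^{[i]}$ be its rounding. The time $t=t_{i-1}$ is always admissible, since rounding increases neither $\beta$ nor $s$.

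We stop at the first step $I$ at which one of the following occurs:
\[
\text{(A)}\quad t_I=0\ \text{ or }\ s(m^{[I]})=S;\qquad\qquad\text{(B)}\quad\beta_1+\dots+\beta_I\ge1 .
\]
By continuity in time, every earlier step has $\Delta=\eta$.

Let us bound the number of steps. The quantity $V(x)=k\,\av{1-x_j^2}$ stays in $[0,2S]$. Averaging increases it by exactly the first term of Eq.~(\ref{Delta}), and rounding decreases it by at most $2\beta_i$. Over the steps before stopping, the three terms of Eq.~(\ref{Delta}) therefore sum to at most $2S+2$, $1$ and $1$. Hence the procedure stops, and $I\eta\le2S+5$.

Lemmas~\ref{Step} and \ref{Round} give
\[
u(x^{[i-1]})\le u(m^{[i]})+\epsilon\eta,\qquad u(m^{[i]})\le\ex^{-\beta_i}u(x^{[i]})+2\epsilon\eta .
\]
The errors add up to at most $3\epsilon I\eta\le\delta$. In case (A) we have $u(m^{[I]})\le\delta$, so that $u(x)\le2\delta$. In case (B) we have $u(x)\le u_*/\ex+\delta$. Taking the supremum over $x$,
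\[
u_*\le\max(2\delta,\ u_*/\ex+\delta).
\]
Thus $u_*\le2\delta$. This contradicts $u(\sigma)\ge3\delta$ and proves Theorem~\ref{Main}(a).

\section{Reaching the threshold by annealing}
\label{Anneal}

We turn to Theorem~\ref{Main}(b). In this Section the constants in $O(\cdot)$ depend only on $\delta$, and $o(\cdot)$ refers to $k\to\infty$, uniformly in $\alpha$.

Let $\eta$ be small, with $K=\eta^{-2}$ an integer. Set
\[
\tau_r=\tanh\mu_r=\Big(1-\frac\delta2\Big)\frac rK\,y_*\quad(1\le r\le K),\qquad\rho=\frac{\eta K}k .
\]
Start from $\sigma\equiv+1$, and assign each site to one of the $K$ rounds, independently and uniformly. In round $r$, each site of that round computes $h$, the number of its violated clauses minus the number of its satisfied ones. It then flips with probability
\begin{equation}
g_r(h)=\min\big(1,\ \rho\,\ex^{\mu_rh}/Z_r\big).\label{Rate}
\end{equation}
The constants $Z_r$ are specified below. A flip changes $H$ by $-2h$. Apart from the cutoff, Eq.~(\ref{Rate}) therefore obeys detailed balance at inverse temperature $\mu_r$.

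Each output spin depends on a ball of bounded radius. The algorithm is thus stable, and its advantage converges in probability to the mean value of a clause on the Poisson hypertree. We compute this value.

Let $y_r$ be the mean value $\E J_a\prod\sigma_j$, after round $r$, of a clause in which one spin is held at $+1$. In particular $y_0=0$. A site of round $r$ does not move before that round, so its branches evolve independently until then. Its numbers of violated and satisfied clauses are therefore independent Poisson variables, with means $d(1-y_{r-1})/2$ and $d(1+y_{r-1})/2$. We define $Z_r=\E\ex^{\mu_rh}$ under this law.

For the same reason, given the past of a clause and the rounds of its sites, its sites of round $r$ flip independently. The flip probability is $p_+=\E g_r(h-1)$ if the clause is satisfied, and $p_-=\E g_r(h+1)$ if it is violated. If there are $n$ such sites, the conditional mean value of the clause is updated by
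\begin{equation}
y\mapsto\frac{(1-2p_+)^n+(1-2p_-)^n}2\,y+\frac{(1-2p_+)^n-(1-2p_-)^n}2 .\label{Update}
\end{equation}

We always have $p_\pm\le\rho\,\ex^{\mp\mu_r}$ and $0\le p_--p_+\le2\rho\sinh\mu_r$, with $\mu_r=O(y_*)$. The slope in Eq.~(\ref{Update}) thus lies in $[0,1]$, and the additive term is $O(\eta Ky_*)$. With probability $1-o(1)$, every round contains $(1+o(1))k/K$ sites of the clause. Up to errors $o(y_*)$, we may therefore put $n=k/K$ in each round, whether or not one spin is held fixed.

We claim that
\begin{equation}
|\tau_r-y_{r-1}|\le C\eta y_*,\qquad C=C(\delta).\label{Lag}
\end{equation}
This is true for $r=1$. Assume it for some $r$, and write $\mu=\mu_r$ and $X=\mu h-\log Z_r$. Tilting by $\ex^X$ multiplies the two Poisson means by $\ex^{\mu}$ and $\ex^{-\mu}$. Under the tilted law $X$ has variance $O(d\mu^2)=O(L)$, because $dy_*^2\le2L$. Its mean is
\[
d\Big(1-\sqrt{1-\tau_r^2}\Big)+d(\tau_r-y_{r-1})(\mu\cosh\mu-\sinh\mu).
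\]
The first term is at most $(1-\delta/2)^2L$, by convexity of $v\mapsto1-\sqrt{1-v}$. The second is $O(C\eta L)$. For small $\eta$ the mean is thus at most $(1-\delta/2)L$.

By Chebyshev's inequality, $\rho\,\ex^{X+\mu}\le1$ with tilted probability $1-o(1)$. On this event the cutoff in Eq.~(\ref{Rate}) is inactive at $h\pm1$. Since $g_r$ is increasing, we obtain
\[
p_\pm=(1-o(1))\,\rho\,\ex^{\mp\mu},\qquad p_--p_+=(1-o(1))\,2\rho\sinh\mu .
\]
For large $k$, Eq.~(\ref{Update}) becomes
\[
y_r=y_{r-1}+2\eta\cosh\mu_r\,(\tau_r-y_{r-1})+O(\eta^2y_*).
\]
The error constant does not depend on $C$ as long as $C\eta\le1$. Since $\tau_{r+1}-\tau_r\le\eta^2y_*$, it follows that
\[
|\tau_{r+1}-y_r|\le(1-2\eta)\,|\tau_r-y_{r-1}|+O(\eta^2y_*).
\]
This closes the induction, if $C$ is chosen large and then $\eta$ small. The final advantage is $(1-\delta/2-O(\eta))y_*>(1-\delta)y_*$, which proves Theorem~\ref{Main}(b).

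\section{On the role of the Gardner energy}
\label{Gardner}

Let us recall the zero-temperature 1RSB equations for $k$-XORSAT, as given in Apps.~A and B of Ref.~\cite{MPR}. They involve the probabilities $r$ and $\rr$ that the cavity field leaving a site, or a clause, is zero. A site receives a Poisson number, of mean $d$, of independent messages $\rr_b$. Put $\rr_b(0)=\rr_b$ and $\rr_b(\pm1)=(1-\rr_b)/2$. For Parisi parameter $\mu$ the equations read, in distribution,
\begin{eqnarray}
\rr&=&1-\prod_{j=1}^{k-1}(1-r_j),\qquad r=\frac1z\sum_{q:\,\sum q_b=0}\prod_b\rr_b(q_b)\,\ex^{-\mu|q_b|},\label{Cavity}\\
z&=&\sum_q\ex^{-\mu(\sum|q_b|-|\sum q_b|)}\prod_b\rr_b(q_b).\nonumber
\end{eqnarray}
In this Section and in the Appendix, $\<\cdot\>$ is the average over this population. With $f(x)=\log[1+(\ex^{-2\mu}-1)x/2]$, the energy is
\begin{equation}
e=\frac{\partial}{\partial\mu}\Big[k\alpha\,\big\<f\big((1-r)(1-\rr)\big)\big\>-\alpha\,\Big\<f\Big(\prod_{j=1}^k(1-r_j)\Big)\Big\>-\<\log z\>\Big],\label{Energy}
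\end{equation}
where the derivative is taken at fixed laws of $r$ and $\rr$.

A non-negative perturbation $\gamma$ towards two-step replica symmetry breaking propagates by
\begin{equation}
\widehat\gamma=\sum_j\gamma_j\prod_{l\ne j}(1-r_l),\qquad\gamma=\sum_bt_b\widehat\gamma_b,\qquad t_b=\frac1z{\sum_q}'\prod_{b'\ne b}\rr_{b'}(q_{b'})\,\ex^{-\mu|q_{b'}|}.\label{Bug}
\end{equation}
The primed sum runs over $(q_{b'})_{b'\ne b}$ with total $0$ or $1$. The stability parameter $\lambda$ is the upper exponential growth rate of $\<\gamma\>$ per iteration. The solution is stable for $\lambda<1$ and unstable for $\lambda>1$. We call a sequence of solutions \emph{frozen} if $k\<r\>\to0$.

\begin{theorem}\label{Cav}
Let $k\to\infty$, with $d\ge L$ and $\mu>0$ bounded. Put $\mathcal I=d(1-1/\cosh\mu)$.

(a) Every frozen sequence of solutions has
\begin{equation}
\log\lambda=L+\tfrac12\log d-(1+o(1))\,\mathcal I+O(1).
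\end{equation}

(b) If $\mathcal I\ge(1+\delta)L$ for a fixed $\delta>0$, there is a frozen sequence of solutions with advantage $1-e/\alpha=(1+o(1))\tanh\mu$.
\end{theorem}

On the frozen branch, the Gardner advantage $y_{\rm G}$ is therefore given to leading order by
\begin{equation}
d\Big(1-\sqrt{1-y_{\rm G}^2}\Big)=L+\tfrac12\log d .\label{GLine}
\end{equation}
We make no claim about other solutions of Eq.~(\ref{Cavity}). Comparison with Eq.~(\ref{Line}) shows two regimes.

For fixed $c>1$ we have $\log d=o(L)$, and hence $y_{\rm G}/y_*\to1$. Annealing comes arbitrarily close to the energies of the stable 1RSB solutions, and no stable algorithm goes further.

For fixed $\alpha$ we have instead
\begin{equation}
y_*\sim\sqrt{\frac{2\log k}{k\alpha}},\qquad y_{\rm G}\sim\sqrt{\frac{3\log k}{k\alpha}}.
\end{equation}
Take any $v\in(2,3)$ and $k$ large. By Theorem~\ref{Cav}, there is a 1RSB solution with advantage asymptotic to $\sqrt{v\log k/(k\alpha)}$ and with $\lambda=k^{(3-v)/2+o(1)}$. It is strongly unstable. By Theorem~\ref{Main}, no stable algorithm reaches its energy.

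\section{Conclusion}

At large $k$, a single curve describes the power of stable algorithms on random $k$-XORSAT, from the clustering transition to arbitrarily high density. Message passing with any bounded number of rounds does no better at leading order than one annealing sweep. Neither does unlimited preprocessing of the hypergraph.

The difference between Eqs.~(\ref{Line}) and (\ref{GLine}) has a simple interpretation. In order to keep moving, an algorithm needs about $N/k$ spins which can flip at low cost, that is, a few in each clause. The 1RSB solution becomes unstable as soon as such spins percolate, and at large connectivity this takes far fewer of them.

Our results are asymptotic in $k$, and do not locate the threshold for $k=3$. Condition (\ref{Stable}) also leaves out general low-degree polynomials, quantum algorithms, and annealing run for a number of sweeps polynomial in $N$. Some restriction is necessary, since Gaussian elimination solves every satisfiable instance. Whether annealing can pass $y_*$ in polynomial time is a question that our method does not answer.

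\appendix
\section{Expansion of the 1RSB solution at large $k$}
\label{Expansion}

In this Appendix we prove Theorem~\ref{Cav}. The symbol $\asymp$ denotes equality up to factors which depend only on the bound on $\mu$.

\subsection{Frozen solutions}

Given the incoming messages, let the $q_b$ be independent with law
\[
\P(q_b)=\rr_b(q_b)\,\ex^{-\mu(|q_b|-q_b)}/w_b ,
\]
where $w_b\in[1/2,1]$ is the normalization. Put $Q=\sum_bq_b$. By spin-flip symmetry,
\[
z=\Omega\prod_bw_b,\qquad\Omega=2\,\P(Q>0)+\P(Q=0).
\]
We have $\Omega\in[1,2]$, because $\P(Q=-n)=\ex^{-2\mu n}\P(Q=n)$. The outgoing field vanishes with probability $r=\P(Q=0)/\Omega$. It has modulus one with probability $r'=2\,\P(Q=1)/\Omega$.

After averaging over the population, $Q$ is a difference of independent Poisson variables with means $d'\ex^{\pm\mu}/(2\cosh\mu)$. Here $d'=d\,\<1-\rr_b/w_b\>$, so that $1-2k\<r\>\le d'/d\le1$. If $k\<r\>\to0$ for the incoming law, the large-argument asymptotics of the Bessel functions gives
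\begin{equation}
\<\P(Q=n)\>=\ex^{-d'+\mu n}I_n(d'/\cosh\mu)\asymp\frac{\ex^{-\mathcal Id'/d}}{\sqrt d},\qquad n=0,1 .\label{Bessel}
\end{equation}

Suppose that $\mathcal I\ge(1+\delta)L$. For large $k$, Eq.~(\ref{Bessel}) shows that the map (\ref{Cavity}) preserves the set of laws on $[0,1]$ with
\[
\<r\>\le k^{-1-\delta/2}d^{-1/2}.
\]
This set is convex and weakly compact, and the map is weakly continuous. The Schauder--Tychonoff theorem provides a solution in it. This solution is frozen, and Eq.~(\ref{Bessel}) gives $k\<r+r'\>=o(d^{-1/2})$.

\subsection{Energy}

Put $\varepsilon(x)=-\partial_\mu f(x)$. This function is Lipschitz on $[0,1]$, uniformly in $\mu$, and $\varepsilon(1)=1-\tanh\mu$. At a solution, $\Pi=(1-r)(1-\rr)$ has the same law as $\prod_{j=1}^k(1-r_j)$. The first two terms of Eq.~(\ref{Energy}) thus contribute $-(k-1)\alpha\<\varepsilon(\Pi)\>$.

The third term is the mean of $\sum_b(|q_b|-q_b\,{\rm sgn}\,Q)$ under the weights defining $z$. Let $Q_b=Q-q_b$. The $b$-th summand equals $2$ if $q_bQ_b\le-2$, equals $1$ if $q_bQ_b=-1$, and vanishes otherwise. Adding message $b$ multiplies the weight by $\ex^{-2\mu}$ exactly when $q_bQ_b<0$. The mean of the summand is therefore
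\[
\frac{\ex^{-2\mu}(1-\rr_b)(1-r-r'/2)}{1+(\ex^{-2\mu}-1)(1-r)(1-\rr_b)/2}=\varepsilon\big((1-r)(1-\rr_b)\big)+O(r'),
\]
where $r$ and $r'$ are computed without $b$. Summing over the Poisson number of messages gives $k\alpha[\<\varepsilon(\Pi)\>+O(\<r'\>)]$. Hence
\[
1-e/\alpha=\tanh\mu+O(k\<r+r'\>).
\]
Since $d\tanh^2\mu\ge\mathcal I\ge1$, the error is $o(\tanh\mu)$ for the solution constructed above. This proves part (b).

\subsection{Stability parameter}

For any frozen sequence, the first recursion in Eq.~(\ref{Bug}) gives
\[
\<\widehat\gamma\>=(k-1)(1-\<r\>)^{k-2}\<\gamma\>\asymp k\<\gamma\> .
\]
The coefficient of the second recursion is
\[
t_b=\frac{\P(Q_b=0)+\ex^{-\mu}\,\P(Q_b=1)}{w_b\,\Omega}.
\]
The denominator lies in $[1/2,2]$, and the numerator does not depend on $(\rr_b,\widehat\gamma_b)$. We sum over $b$ and use Eq.~(\ref{Bessel}). Each iteration then multiplies $\<\gamma\>$ by a factor $\asymp k\sqrt d\,\ex^{-\mathcal Id'/d}$. Since $d'/d\to1$, this proves part (a).

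\end{document}
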